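\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts,amssymb}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\spn}{span}

\headers{Doubly exponential ideal-sparse relaxation levels}{}
\title{Ideal-sparse moment relaxations can need a doubly exponential level to refute complete positivity of tensors with small cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
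\maketitle

\begin{abstract}
The ideal-sparse moment hierarchy of Huang and Bai becomes infeasible at some level whenever the input tensor is not completely positive. In this paper, we determine how large this level can be. Fix the order $m\ge3$. If all maximal cliques have at most two vertices, the first level suffices. With cliques of size three, we construct $n$-dimensional integer tensors with $O(n)$ nonzero entries, all bounded by a constant, that need level $2^{2^{\Omega(n)}}$. A matching upper bound is also proved. For any fixed bound $\omega\ge3$ on the clique size, the worst level for integer tensors with at most $s$ nonzero entries of magnitude at most $H$ is $H^{2^{\Theta(s)}}$ when $s$ and $H$ are large. The lower bound applies to the dense hierarchy as well, and it persists when all products of the nonnegativity constraints are added. For matrices, a doubly exponential lower bound is obtained with cliques of size four, for the hierarchies without these products.
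\end{abstract}

\begin{keywords}
Completely positive tensor, ideal-sparsity, moment hierarchy, degree lower bound, semidefinite programming
\end{keywords}

\begin{MSCcodes}
15A69, 44A60, 90C22, 14P10
\end{MSCcodes}

\section{Introduction}
Write $S^m(\R^n)$ for the space of real symmetric tensors of order $m\ge2$ and dimension $n$. For $\bv\in\R^n$, let $\bv^{\otimes m}$ be the tensor with entries $v_{i_1}\cdots v_{i_m}$. A tensor $\cA\in S^m(\R^n)$ is called completely positive \cite{QXX} when
\[
\cA=\bv_1^{\otimes m}+\cdots+\bv_r^{\otimes m}
\]
for some nonnegative vectors $\bv_1,\dots,\bv_r$. We study the cost of certifying, by moment relaxations, that a sparse tensor has no such decomposition.

Testing complete positivity is NP-hard already for matrices \cite{DG}. Nie \cite{Nie} and Fan and Zhou \cite{FZ} approached the problem through a hierarchy of semidefinite relaxations, and Nie et al.\ \cite{NTYZ} gave a dehomogenized version. Korda et al.\ \cite{KLMS} introduced ideal-sparsity, in which one measure is replaced by several measures on the maximal cliques of a graph. Huang and Bai \cite{HB} extended this to the support multi-hypergraph of a tensor. At a given level, the sizes of their semidefinite blocks depend only on the clique sizes. They proved that the relaxations are eventually infeasible if $\cA$ is not completely positive \cite[Theorem 4.10]{HB}. Their theorem gives no bound on the level, and their experiments found infeasibility at the first level.

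Bounds on relaxation levels are usually stated in terms of a positivity margin $\varepsilon$. Baldi and Mourrain \cite{BM} proved upper bounds that are polynomial in $1/\varepsilon$, and Gamertsfelder and Mourrain \cite{GM} applied them to generalized moment problems with an attained dual. Lower bounds that are powers of $1/\varepsilon$ are due to Stengle \cite{St} and Baldi and Slot \cite{BS}; see \cite{ZG} for recent sharp estimates. When $\varepsilon$ is written in the input, such lower bounds are singly exponential in the input length. Smaller margins can be produced by repeated squaring. This device gives doubly exponential solutions and discrepancies in semidefinite programming \cite{PK}, large coefficients in sum of squares relaxations \cite{OD,PSVM}, and exponential degrees in Positivstellensatz refutations \cite{GV}. In those constructions the constraints can be designed freely. Here they are fixed by the cliques, and only the entries of $\cA$ can be chosen.

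We show that repeated squaring can nevertheless be carried out by a chain of small cliques. For a tensor $\cA$ that is not completely positive, let $\tau(\cA)$ be the first level $t\ge t_0:=\lceil(m+1)/2\rceil$ at which the ideal-sparse relaxation is infeasible. Let $\omega(\cA)$ be the largest size of a clique, and let $s(\cA)$ be the number of nonzero entries with $i_1\le\cdots\le i_m$.

\begin{theorem}\label{thm:main}
Fix $m\ge2$, and consider tensors of order $m$ that are not completely positive.
\begin{enumerate}
\item Let $m\ge3$. For all integers $N\ge1$ and $h\ge2$ there is such a tensor $\cA$ of dimension $O(N)$, with nonnegative integer entries of size $O(h)$, $s(\cA)=O(N)$ and $\omega(\cA)=3$, for which
\[
\tau(\cA)=\Omega\big(h^{2^N/6}\big).
\]
The same bound holds for the dense hierarchy. It remains valid for both hierarchies if localizing constraints for all products of distinct variables are added.
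\item For $m=2$ there are such matrices with $\omega(\cA)=4$ and $\tau(\cA)=\Omega(h^{2^N/36})$. This bound holds for the ideal-sparse and dense hierarchies without the added products.
\item Fix $\omega$. If $\omega(\cA)\le\omega$ and the entries of $\cA$ are integers of magnitude at most $H$, where $H\ge2$, then $\tau(\cA)\le H^{2^{O(s(\cA))}}$.
\item If $\omega(\cA)\le2$, then $\tau(\cA)=t_0$.
\end{enumerate}
The implied constants depend only on $m$, and in part 3 also on $\omega$.
\end{theorem}

Thus, for fixed $m\ge3$ and $\omega\ge3$, the worst level is $H^{2^{\Theta(s)}}$ for large $s$ and $H$. Taking $h=2$ gives bounded entries and level $2^{2^{\Omega(n)}}$. To our knowledge, no doubly exponential lower bound was known for these hierarchies, even without a restriction on the cliques. Parts 1 and 2 are the main contribution. Part 3 combines known estimates, and part 4 rests on the classical description of nonnegative univariate polynomials, as does the work of Fan, Nie and Zhou \cite{FNZ} on binary tensors. They show that both the doubly exponential growth and the clique size in part 1 are optimal.

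The rest of the paper is arranged as follows. \Cref{sec:pre} recalls the relaxations and the estimates we need. In \cref{sec:chain}, we build chains of cliques that square a deficit in a diagonal entry at each step. \Cref{sec:level} attaches a block in which a low level relaxation cannot detect a small deficit, and proves \cref{thm:main}. Conclusions are given in \cref{sec:con}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The unit vectors are $\be_i$, and $\cE_i:=\be_i^{\otimes m}$. The support of a vector is $\Supp(\bv)=\{i:v_i\ne0\}$. For a set $V$ of indices, $\R^V$ is the space of vectors supported in $V$, and $\R[\bx(V)]_k$ is the space of polynomials of degree at most $k$ in the variables $x_i$, $i\in V$. The restriction $f|_V$ is obtained by setting the other variables to zero. We put $\bx^J=\prod_{j\in J}x_j$. Forms of degree $m$ are identified with linear functionals on $S^m(\R^n)$ through the pairing
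\[
\langle P,\bv^{\otimes m}\rangle=P(\bv).
\]
A form is copositive if it is nonnegative on $\R^n_+$. The completely positive cone is closed, so $\cA$ is completely positive if and only if $\langle P,\cA\rangle\ge0$ for every copositive form $P$ of degree $m$.

\subsection{Ideal-sparse moment relaxations}
A clique of $\cA$ is a nonempty set $V$ such that $\cA_{i_1,\dots,i_m}\neq0$ for all $i_1,\dots,i_m\in V$. Let $V_1,\dots,V_p$ be the maximal cliques. The objective function plays no role in feasibility, so we describe only the constraints.

\begin{definition}
A linear functional $L$ on $\R[\bx(V)]_{2t}$ is admissible of level $t$ if
\[
L(g^2)\ge0,\qquad L(x_jg^2)\ge0\quad(j\in V),\qquad L\big((\|\bx(V)\|^2-1)g\big)=0
\]
whenever the argument has degree at most $2t$. It is strongly admissible if, in addition, $L(\bx^Jg^2)\ge0$ for all $J\subseteq V$, under the same degree restriction. Its moment tensor is the tensor $\mathcal L$ with $\langle P,\mathcal L\rangle=L(P|_V)$ for all forms $P$ of degree $m$.
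\end{definition}

The relaxation of level $t$ in \cite{HB} is feasible exactly when there are admissible functionals $L_k$ on $\R[\bx(V_k)]_{2t}$ such that
\begin{equation}\label{eq:relax}
\sum_{k=1}^pL_k(P|_{V_k})=\langle P,\cA\rangle\quad\text{for all forms $P$ of degree $m$}.
\end{equation}
If $\bv\ge0$ is nonzero and supported in $V$, then $\bv^{\otimes m}$ is the moment tensor of $f\mapsto\|\bv\|^mf(\bv/\|\bv\|)$. This functional is strongly admissible at every level.

\begin{remark}\label{rem:dense}
If $L$ is (strongly) admissible on $V$ and $V\subseteq V'$, then $f\mapsto L(f|_V)$ is (strongly) admissible on $V'$; compare \cite[Lemma 4.6]{HB}. A solution of \eqref{eq:relax} therefore gives a solution of the dense relaxation, which uses the single set $\{1,\dots,n\}$. It also gives a solution for every extension of the multi-hypergraph in the sense of \cite[Remark 4.8]{HB}.
\end{remark}

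\subsection{Known estimates}
The first two results are used only for the upper bound.

\begin{theorem}[{\cite[Theorem 4]{BR}}]\label{thm:ball}
Let a nonempty subset of $\R^k$ be defined by a Boolean combination of sign conditions on $r$ integer polynomials of degree at most $D$, where $D\ge2$, with coefficients of at most $B$ bits. Then it contains a point of norm at most $2^{(B+\log r)D^{O(k)}}$.
\end{theorem}

The next statement is the effective Putinar theorem for the generators $x_1,\dots,x_j$ and $\pm(1-\|\bx\|^2)$. The case $j=1$ is trivial.

\begin{theorem}[\cite{BM}]\label{thm:putinar}
For all $m,j$ there is a constant $C$ with the following property. Let $P$ be a form of degree $m$ in $j$ variables, with coefficients of magnitude at most $M$, where $M\ge2$. If $P\ge1$ on all nonnegative unit vectors, then
\[
P=\sigma_0+x_1\sigma_1+\cdots+x_j\sigma_j+(\|\bx\|^2-1)g,
\]
where the $\sigma_i$ are sums of squares and every term has degree at most $M^C$.
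\end{theorem}

Markov-type inequalities were used for degree lower bounds in \cite{St,BS}. We need the following version.

\begin{lemma}\label{lem:markov}
Every real trigonometric polynomial $T$ of degree at most $t$, where $t\ge1$, satisfies
\begin{align}
T'(0)^2&\le O(t^6)\int_0^{\pi/4}T(\theta)^2\,d\theta,\label{eq:m1}\\
T'(0)^2+T''(0)^2&\le O(t^{12})\int_0^{\pi/4}\theta\,T(\theta)^2\,d\theta.\label{eq:m2}
\end{align}
\end{lemma}
\begin{proof}
Videnskii's inequality \cite[section 5.1]{BE} states that, in the maximum norm on an interval of length $2\vartheta<2\pi$, we have $\|T'\|\le2t^2\cot(\vartheta/2)\|T\|$ provided that $4t^2>3\tan^2(\vartheta/2)+1$. On $[0,\pi/4]$ this gives $\|T'\|\le11t^2\|T\|$, and hence $\|T''\|\le121t^4\|T\|$. In particular, $|T|\ge\|T\|/2$ on a subinterval of length $l=1/(22t^2)$. The two integrals are therefore at least $l\|T\|^2/4$ and $l^2\|T\|^2/8$, respectively.
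\end{proof}

\section{Repeated squaring on small cliques}\label{sec:chain}
\subsection{Configurations on a graph}
Let $\Gamma$ be a graph. Denote by $X(\Gamma)$ the set of nonnegative vectors whose support is empty or a clique of $\Gamma$. Denote by $\mathbb T(\Gamma)$ the space of symmetric tensors of order $m$ in which the distinct indices of every nonzero entry form a clique. If a tensor in $\mathbb T(\Gamma)$ is completely positive, then all vectors in its decomposition lie in $X(\Gamma)$. A \emph{form on $\Gamma$} is a form taken modulo the monomials whose variables do not form a clique. It is determined by its restrictions to the maximal cliques, and the forms of degree $m$ on $\Gamma$ make up the dual space of $\mathbb T(\Gamma)$.

\begin{definition}
A configuration of order $m$ on $\Gamma$ is a finite list $Y$ of nonzero integer vectors in $X(\Gamma)$ such that every clique with at most $m$ vertices lies in the support of a member of $Y$. We put
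\[
\cA_Y=\sum_{\by\in Y}\by^{\otimes m}.
\]
The space $\Sing_m(Y)$ consists of the forms $Q$ of degree $m$ on $\Gamma$ with $\partial_iQ(\by)=0$ for all $\by\in Y$ and $i\in\Supp(\by)$.
\end{definition}

The cliques of $\cA_Y$ are exactly those of $\Gamma$. By Euler's identity, every member of $\Sing_m(Y)$ vanishes on $Y$. The next lemma combines the tangent space computation behind Terracini's lemma with the implicit function theorem.

\begin{lemma}\label{lem:perturb}
Let $Y$ be a configuration. For each $\by\in Y$, let $E_{\by}\subseteq\R^{\Supp(\by)}$ be a subspace containing $\by$. Call a form of degree $m$ stationary if its restriction to $E_{\by}$ has zero derivative at $\by$ for every $\by\in Y$. Let $W$ be a space of tensors that contains $\cE_a$ and all $\bv^{\otimes m}$ with $\bv\in\bigcup_{\by}E_{\by}$.

Suppose that $P$ is stationary, $P(\be_a)>0$, and every stationary form agrees with a multiple of $P$ as a functional on $W$. Then there are $C,\rho>0$ such that $\cA_Y-\cB+\alpha\cE_a$ is completely positive whenever
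\[
\cB\in W,\qquad\|\cB\|\le\rho,\qquad\alpha\ge\frac{\langle P,\cB\rangle}{P(\be_a)}+C\|\cB\|^2.
\]
\end{lemma}
\begin{proof}
Consider the polynomial map
\[
\Psi:\prod_{\by\in Y}E_{\by}\times\R\to W,\qquad
\Psi\big((\bv_{\by}),\alpha\big)=\sum_{\by\in Y}\bv_{\by}^{\otimes m}-\alpha\cE_a.
\]
A form that annihilates the image of its differential at $(Y,0)$ is stationary and vanishes at $\be_a$. By assumption, it is zero on $W$. Hence the differential is onto, and $\Psi$ has a smooth local right inverse. For small $\cB\in W$ we obtain $\bv_{\by}=\by+O(\|\cB\|)$ in $E_{\by}$ and $\alpha_0\in\R$ with
\[
\sum_{\by\in Y}\bv_{\by}^{\otimes m}=\cA_Y-\cB+\alpha_0\cE_a.
\]
The vectors $\bv_{\by}$ are nonnegative if $\rho$ is small. Stationarity gives $P(\by)=0$ and $P(\bv_{\by})=O(\|\cB\|^2)$. Pairing with $P$ yields $\alpha_0P(\be_a)=\langle P,\cB\rangle+O(\|\cB\|^2)$. Finally, increasing $\alpha_0$ preserves complete positivity.
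\end{proof}

\subsection{Squaring blocks}
We seek a tensor in which a deficit $\beta$ in one diagonal entry can be compensated in another at a cost that is positive but only $O(\beta^2)$.

\begin{definition}
A squaring block of order $m$ is a configuration $Y$ on a graph $\Gamma$, together with vertices $a,b$ and forms $P,R$ of degree $m$ on $\Gamma$, such that:
\begin{enumerate}
\item $\Sing_m(Y)=\R P$, $P\ge0$ on $X(\Gamma)$, $P(\be_a)>0$ and $P(\be_b)=0$;
\item $R$ vanishes on $Y$, $R(\be_b)>0$, and $R\ge0$ at every zero of $P$ in $X(\Gamma)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:square}
Let $\cG=\cA_Y$ be the tensor of a squaring block, and let $\beta>0$.
\begin{enumerate}
\item If $\cG-\beta\cE_b+\alpha\cE_a$ is completely positive, then $\alpha>0$.
\item There is an integer $C_0\ge1$, independent of $\beta$, such that $\cG-\beta\cE_b+C_0\beta^2\cE_a$ is completely positive whenever $\beta\le1/C_0$.
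\end{enumerate}
\end{lemma}
\begin{proof}
1. Write the tensor as $\sum_j\bv_j^{\otimes m}$ with $\bv_j\in X(\Gamma)$. Pairing with $P$ gives $\alpha P(\be_a)=\sum_jP(\bv_j)\ge0$. If $\alpha=0$, every $\bv_j$ is a zero of $P$. Pairing with $R$ then gives $-\beta R(\be_b)=\sum_jR(\bv_j)\ge0$, a contradiction.

2. Apply \cref{lem:perturb} with $E_{\by}=\R^{\Supp(\by)}$, $W=\mathbb T(\Gamma)$ and $\cB=\beta\cE_b$. Here $\langle P,\cB\rangle=0$.
\end{proof}

\begin{proposition}\label{pro:block}
For every $m\ge2$ there is a squaring block of order $m$ whose maximal cliques have size two or three. Its graph is a triangle for odd $m$, and has seven vertices for even $m$.
\end{proposition}
\begin{proof}
\emph{Order three.} On the triangle with coordinates $(x_a,x_b,x_c)$, take
\[
Y=\{(1,1,1),\ (1,1,2),\ (1,1,3),\ (0,1,1)\},
\]
\[
P=x_a(x_a-x_b)^2,\qquad R=(x_b-x_a)(x_b-x_c)^2.
\]
Let $Q\in\Sing_3(Y)$. Its partial derivatives are quadratic forms vanishing at three pairwise nonproportional points of the plane $x_a=x_b$. They therefore vanish on this plane, so $Q=(x_a-x_b)^2\ell$ with $\ell$ linear. The conditions at $(0,1,1)$ force $\ell|_{\{b,c\}}=0$. Thus $Q\in\R P$, and clearly $P\in\Sing_3(Y)$. At a nonnegative zero of $P$, either $x_a=x_b$ and $R=0$, or $x_a=0$ and $R\ge0$. The other conditions are immediate.

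\emph{Order two.} Use the vertices $a,b,1,\dots,5$, and let $Y$ consist of
\[
\be_b+\be_1+\be_2,\qquad2\be_b+\be_1+\be_3,
\]
\[
\be_a+\be_2,\quad\be_a+\be_3,\quad\be_a+\be_4,\quad\be_4+\be_5,\quad\be_5+\be_1.
\]
Join two vertices when they lie in a common support. The seven supports are then the maximal cliques. Let $\bx^TM\bx\in\Sing_2(Y)$ with $M$ symmetric. Each vector $\be_i+\be_j$ in $Y$ gives $M_{ii}=M_{jj}=-M_{ij}$. Hence all $M_{ii}$ with $i\ne b$ have a common value $\lambda$. For $(r,j)=(1,2)$ and $(2,3)$, the vector $r\be_b+\be_1+\be_j$ gives
\[
rM_{b1}+\lambda+M_{1j}=0,\qquad rM_{bj}+\lambda+M_{1j}=0,\qquad rM_{bb}+M_{b1}+M_{bj}=0.
\]
So $M_{bj}=M_{b1}=-rM_{bb}/2$ for both values of $r$. It follows that $M_{bb}=M_{b1}=M_{bj}=0$ and $M_{1j}=-\lambda$. Thus $\Sing_2(Y)=\R P$, where $P$ restricts to $(x_1-x_j)^2$ on $\{b,1,j\}$ and to $(x_i-x_j)^2$ on each of the five other maximal cliques $\{i,j\}$. Put
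\[
R=(x_b-x_2-2x_3)^2-x_a(x_2+4x_3).
\]
This form vanishes on $Y$, has $R(\be_b)=1$, and is a square on both triangles. On the other five cliques, the zeros of $P$ are multiples of members of $Y$. Hence we have a squaring block.

\emph{From $m$ to $m+2$.} Let $I=\{c\}$ for the triangle and $I=\{a,b,5\}$ for the second graph. Every maximal clique meets both $I$ and its complement. Given a block $(Y,P,R)$ of order $m$, choose a positive integer $\lambda$ so large that
\[
\ell=\sum_{i\in I}x_i-\lambda\sum_{i\notin I}x_i
\]
has no zero on $Y$. For each maximal clique $V$, add integer vectors with support $V$, positive on $V$, on which $\ell=0$. Add one if $|V|=2$, and $m+2$ pairwise nonproportional ones if $|V|=3$. Call the enlarged configuration $Y'$.

Let $Q\in\Sing_{m+2}(Y')$. The partial derivatives of $Q|_V$ have degree $m+1$, so they vanish on $\{\ell=0\}\cap\R^V$. Therefore $Q|_V$ is divisible by $(\ell|_V)^2$. All coefficients of $\ell$ are nonzero, so the quotients agree on intersections of cliques. Hence $Q=\ell^2Q'$ for a form $Q'$ on $\Gamma$. As $\ell$ has no zero on $Y$, the conditions at $Y$ say that $Q'\in\Sing_m(Y)$. Conversely, $\ell^2P\in\Sing_{m+2}(Y')$. Thus $\Sing_{m+2}(Y')=\R\ell^2P$, and $(Y',\ell^2P,\ell^2R)$ is a squaring block with the same vertices $a,b$.
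\end{proof}

\begin{example}
The block of order three has the entries
\[
\cG_{aaa}=\cG_{aab}=\cG_{abb}=3,\quad\cG_{bbb}=4,\quad\cG_{aac}=\cG_{abc}=6,
\]
\[
\cG_{bbc}=7,\quad\cG_{acc}=14,\quad\cG_{bcc}=15,\quad\cG_{ccc}=37.
\]
Lowering $\cG_{bbb}$ by any $\beta>0$ destroys complete positivity. For small $\beta$, raising $\cG_{aaa}$ by $C_0\beta^2$ restores it.
\end{example}

\subsection{Chains of blocks}
Splitting at a cut vertex is a standard tool for completely positive matrices \cite{BSM}. It works in the same way for tensors.

\begin{lemma}\label{lem:cut}
Let the graphs $\Gamma'$ and $\Gamma''$ have exactly one common vertex $a$. Let $\cA'\in\mathbb T(\Gamma')$ and $\cA''\in\mathbb T(\Gamma'')$. If $\cA'+\cA''$ is completely positive, then so are $\cA'+\alpha\cE_a$ and $\cA''-\alpha\cE_a$ for some $\alpha\in\R$.
\end{lemma}
\begin{proof}
Every clique of $\Gamma'\cup\Gamma''$ is a clique of one of the two graphs. Grouping the terms of a decomposition gives $\cA'+\cA''=\cB'+\cB''$, with completely positive $\cB'\in\mathbb T(\Gamma')$ and $\cB''\in\mathbb T(\Gamma'')$. Then $\cB'-\cA'=\cA''-\cB''$ lies in $\mathbb T(\Gamma')\cap\mathbb T(\Gamma'')=\R\cE_a$.
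\end{proof}

Take $N$ disjoint copies $\cG_1,\dots,\cG_N$ of the block in \cref{pro:block}, with distinguished vertices $a_j,b_j$. Identify $a_j$ with $b_{j+1}$ for $j<N$, and put $\cC_N=\cG_1+\cdots+\cG_N$.

\begin{proposition}\label{pro:chain}
Let $0<\beta\le1/C_0$. The tensor $\cC_N-\beta\cE_{b_1}+\alpha\cE_{a_N}$ is not completely positive for $\alpha\le0$. It is completely positive for $\alpha=(C_0\beta)^{2^N}/C_0$.
\end{proposition}
\begin{proof}
For $N=1$ the first assertion is \cref{lem:square}. Let $N>1$, and suppose that the tensor is completely positive. By \cref{lem:cut}, so are
\[
\cC_{N-1}-\beta\cE_{b_1}+\alpha'\cE_{a_{N-1}}\qquad\text{and}\qquad\cG_N-\alpha'\cE_{b_N}+\alpha\cE_{a_N}
\]
for some $\alpha'$. Induction gives $\alpha'>0$, and \cref{lem:square} then gives $\alpha>0$.

For the second assertion, put $\beta_j=(C_0\beta)^{2^j}/C_0$. Then $\beta_j=C_0\beta_{j-1}^2\le1/C_0$. Each tensor $\cG_j-\beta_{j-1}\cE_{b_j}+\beta_j\cE_{a_j}$ is completely positive, and their sum is the required tensor.
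\end{proof}

\section{The level of the ideal-sparse moment relaxations}\label{sec:level}
\subsection{End blocks}
We now construct a fixed tensor from which no multiple of $\cE_b$ can be removed, although the relaxation of level $t$ allows the removal of a multiple of order $t^{-6}$. The reason is that the derivative in the direction $\be_a$ is a signed combination of the derivatives in the directions $\be_b$ and $\be_a+\be_b$. It can therefore be controlled by a measure on two arcs along which $x_b\ge x_a$, while it decreases $x_b-x_a$.

In the coordinates $x_a,x_b,x_c$, define
\[
\phi_0(\theta)=\cos\theta\,\be_c+\sin\theta\,\be_b,\qquad
\phi_1(\theta)=\cos\theta\,\be_c+\sin\theta\,\frac{\be_a+\be_b}{\sqrt2},
\]
and $\nu(f)=\sum_{i=0}^1\int_0^{\pi/4}f(\phi_i(\theta))\,d\theta$.

\begin{lemma}\label{lem:pseudo}
There is a constant $\kappa>0$ such that, for all $t\ge1$ and $\varepsilon>0$, the functional
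\[
L(f)=f(\be_c)+\varepsilon\,\partial_af(\be_c)+\kappa t^6\varepsilon^2\nu(f)
\]
is strongly admissible of level $t$ on $\{a,b,c\}$.
\end{lemma}
\begin{proof}
For every polynomial $f$,
\begin{equation}\label{eq:der}
\partial_af(\be_c)=\sqrt2\,(f\circ\phi_1)'(0)-(f\circ\phi_0)'(0).
\end{equation}
So $L(f)$ depends only on the values of $f$ on the unit sphere, and the equality constraints hold. Let $f=\bx^Jg^2$ with $\deg g\le t$. If $J$ meets $\{a,b\}$, then $f(\be_c)=0$ and $\partial_af(\be_c)=(\partial_a\bx^J)(\be_c)\,g(\be_c)^2\ge0$. Also $\nu(f)\ge0$, so $L(f)\ge0$. Otherwise $\bx^J$ is $1$ or $x_c$, and it is at least $1/2$ on both arcs. Therefore
\begin{align*}
L(f)&\ge g(\be_c)^2+2\varepsilon g(\be_c)\partial_ag(\be_c)+\tfrac12\kappa t^6\varepsilon^2\nu(g^2)\\
&\ge\varepsilon^2\big(\tfrac12\kappa t^6\nu(g^2)-(\partial_ag(\be_c))^2\big).
\end{align*}
By \eqref{eq:der} and \eqref{eq:m1}, this is nonnegative for a large absolute constant $\kappa$.
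\end{proof}

\begin{proposition}\label{pro:end}
Let $m\ge3$. There are a configuration with tensor $\cS$, on a graph with at most four vertices and largest clique size three, a vertex $b$, and a constant $\gamma>0$ such that:
\begin{enumerate}
\item $\cS-\alpha\cE_b$ is not completely positive for any $\alpha>0$;
\item if $t\ge t_0$ and $\alpha\le\gamma t^{-6}$, then $\cS-\alpha\cE_b$ is the sum of a completely positive tensor and the moment tensor of a strongly admissible functional of level $t$ on a clique.
\end{enumerate}
\end{proposition}
\begin{proof}
For odd $m$, let $\Gamma$ be the triangle $\{a,b,c\}$. For even $m$, add a second triangle $\{d,b,c\}$. Put $r=\lfloor(m-1)/2\rfloor$. Let $Y$ consist of the following vectors, each assigned to the plane shown beside it:
\[
\begin{array}{lll}
\be_b+u\be_c,&u=1,\dots,r,&E_0=\spn(\be_b,\be_c),\\
\be_a+\be_b+u\be_c,&u=1,\dots,m+1,&E_1=\spn(\be_a+\be_b,\be_c),\\
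\be_b+u\be_c+(1+u)\be_d,&u=1,\dots,m+1,&E_2=\spn(\be_b+\be_d,\be_c+\be_d).
\end{array}
\]
The last row is omitted for odd $m$. Set $\cS=\cA_Y+\cE_c$ and $q=\prod_{u=1}^r(x_c-ux_b)$. Define forms of degree $m$ by
\[
P=x_a^{m-2}(x_a-x_b)^2,\qquad R=(x_b-x_a)q^2
\]
for odd $m$, and by
\[
P=x_a^{m-2}(x_a-x_b)^2+x_d^{m-2}(x_d-x_b-x_c)^2,\qquad R=(x_b-x_a)(x_b+x_c-x_d)q^2
\]
for even $m$.

1. The form $P$ is nonnegative on $X(\Gamma)$. Since $m\ge3$, its zeros there are exactly the nonnegative vectors in the planes $E_i$. The form $R$ vanishes on $E_i$ for $i\ge1$ and is nonnegative on the nonnegative part of $E_0$. Also $R(\be_b)>0$, and both forms vanish on $Y$ and at $\be_c$. Hence
\[
\langle P,\cS-\alpha\cE_b\rangle=0,\qquad\langle R,\cS-\alpha\cE_b\rangle=-\alpha R(\be_b)<0.
\]
The first equation forces all vectors of a nonnegative decomposition to be zeros of $P$. This contradicts the second relation.

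2. Let $W$ be the span of all $\bv^{\otimes m}$ with $\bv$ in one of the planes. We check that \cref{lem:perturb} applies with $R$ and $b$ in place of $P$ and $a$. The form $R$ is stationary. Let $Q$ be any stationary form. It vanishes at $m+1$ pairwise nonproportional points of each $E_i$ with $i\ge1$, hence on these planes. Its restriction to $E_0$ is divisible by $q^2$ and vanishes at $\be_c\in E_1$. For even $m$, it also vanishes at $\be_b-\be_c\in E_2$. These are $m$ zeros counted with multiplicity, so the restriction is a multiple of that of $R$. Thus $Q$ agrees with a multiple of $R$ on $W$.

Define tensors $\mathcal D,\mathcal N$ by $\langle Q,\mathcal D\rangle=\partial_aQ(\be_c)$ and $\langle Q,\mathcal N\rangle=\nu(Q)$ for all forms $Q$ of degree $m$. The two arcs lie in $E_0$ and $E_1$. By \eqref{eq:der}, a form that annihilates $W$ also annihilates $\mathcal D$ and $\mathcal N$. Hence $\mathcal D,\mathcal N\in W$. Moreover $\langle R,\mathcal D\rangle=-1$.

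Take $\varepsilon=\delta t^{-6}$ with $0<\delta\le1$. The functional in \cref{lem:pseudo} has moment tensor $\cE_c+\cB$, where $\cB=\varepsilon(\mathcal D+\kappa\delta\mathcal N)$. We have $\|\cB\|=O(\varepsilon)$ and $\varepsilon\le\delta$. Consequently
\[
\frac{\langle R,\cB\rangle}{R(\be_b)}+C\|\cB\|^2\le\varepsilon\Big(-\frac1{R(\be_b)}+O(\delta)\Big),
\]
uniformly in $t$. Fix $\delta$ so small that $\|\cB\|\le\rho$ and the right side is at most $-\varepsilon/(2R(\be_b))$. With $\gamma=\delta/(2R(\be_b))$, \cref{lem:perturb} shows that $\cA_Y-\cB-\alpha\cE_b$ is completely positive for $\alpha\le\gamma t^{-6}$. Adding $\cE_c+\cB$ gives $\cS-\alpha\cE_b$.
\end{proof}

For matrices we use second derivatives and one clique of size four.

\begin{proposition}\label{pro:end2}
For $m=2$, the conclusions of \cref{pro:end} hold on a graph with seven vertices and largest clique size four, with $t^{-36}$ in place of $t^{-6}$ and ``admissible'' in place of ``strongly admissible''.
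\end{proposition}
\begin{proof}
On the vertices $0,\dots,6$, let $Y$ consist of
\[
u\be_0+\be_1+\be_2,\qquad u\be_0+\be_3+\be_4,
\]
\[
u\be_1+\be_3+(u+1)\be_5,\qquad u\be_2+\be_3+(u+1)\be_6
\]
for $u=1,2$. Join two vertices when they lie in a common support. The maximal cliques of this graph $\Gamma$ are $V=\{0,1,2,3\}$, $\{0,3,4\}$, $\{1,3,5\}$ and $\{2,3,6\}$. On the four supports, a member of $\Sing_2(Y)$ restricts to multiples of
\[
(x_1-x_2)^2,\quad(x_3-x_4)^2,\quad(x_1+x_3-x_5)^2,\quad(x_2+x_3-x_6)^2.
\]
The multiples are equal, as the coefficients of $x_1^2$ and $x_3^2$ show. Every edge lies in exactly one of the four supports. So $\Sing_2(Y)=\R P$, where $P$ has the four displayed restrictions. In particular,
\[
P|_V=(x_1-x_2)^2+x_3^2+2x_3(x_1+x_2),
\]
and $P\ge0$ on $X(\Gamma)$. Put $\cS=\cA_Y+\cE_0$ and $b=4$. Then $\langle P,\cS-\alpha\cE_b\rangle=-\alpha$, which proves the first conclusion.

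For $\bu\in\R^{\{1,2,3\}}$, let
\[
D_{\bu}f=\bu^T\nabla f(\be_0),\qquad D^2_{\bu}f=\bu^T\nabla^2f(\be_0)\bu-\|\bu\|^2\partial_0f(\be_0).
\]
These are the first two derivatives of $f$ along the great circle that leaves $\be_0$ with velocity $\bu$. They are linear in $\bu$ and in $\bu\bu^T$, respectively. Choose unit vectors $\bu_1,\dots,\bu_6$ with three positive coordinates such that the $\bu_i\bu_i^T$ span the symmetric $3\times3$ matrices. The $\bu_i$ then span $\R^{\{1,2,3\}}$. Put
\[
\mu(f)=\sum_{i=1}^6\int_0^{\pi/4}f(\cos\theta\,\be_0+\sin\theta\,\bu_i)\,d\theta,\qquad
\bv=(1,1,1),\qquad\bz=(1,1,-1).
\]
Each $\chi\in\{1,x_0,x_1,x_2,x_3\}$ is at least a fixed positive multiple of $\theta$ on these arcs. By \eqref{eq:m2}, for $\deg g\le t$,
\begin{equation}\label{eq:control}
(D_{\bv}g)^2+(D_{\bz}g)^2+(D^2_{\bz}g)^2\le O(t^{12})\,\mu(\chi g^2).
\end{equation}
For $0<\eta\le1/2$, let $L_0(f)=f(\be_0)+\eta^2D_{\bv}f+\eta^3D^2_{\bz}f$, and write $g_0=g(\be_0)$. If $\chi$ is $1$ or $x_0$, the product rule gives
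\[
L_0(\chi g^2)\ge(1-3\eta^3)g_0^2+2\eta^2g_0(D_{\bv}g+\eta D^2_{\bz}g)\ge-2\eta^4(D_{\bv}g+\eta D^2_{\bz}g)^2.
\]
For $j=1,2,3$, it gives
\[
L_0(x_jg^2)=\eta^2g_0^2+4\eta^3z_jg_0D_{\bz}g\ge-4\eta^4(D_{\bz}g)^2.
\]
Both $L_0$ and $\mu$ depend only on values on the sphere. By \eqref{eq:control}, the functional $L=L_0+\kappa t^{12}\eta^4\mu$ is admissible of level $t$ on $V$ for a large absolute constant $\kappa$.

Take $\eta=\delta t^{-12}$, and write the moment tensor of $L$ as $\cE_0+\cB$. Since $D_{\bv}P=0$ and $D^2_{\bz}P=-6$, we have
\[
\langle P,\cB\rangle=\eta^3(-6+O(\delta)),\qquad\|\cB\|^2=O(\eta^4)=O(\delta\eta^3).
\]
Apply \cref{lem:perturb} at the vertex $b$, with $E_{\by}=\R^{\Supp(\by)}$ and $W=\mathbb T(\Gamma)$. For a small fixed $\delta$, it shows that $\cA_Y-\cB-\alpha\cE_b$ is completely positive whenever $\alpha\le\eta^3=\delta^3t^{-36}$. Adding $\cE_0+\cB$ finishes the proof.
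\end{proof}

\subsection{Lower bounds}
Attach the end block to the chain by identifying its vertex $b$ with $a_N$. For an integer $h\ge2$, define
\begin{equation}\label{eq:tensor}
\cA=C_0h\,(\cC_N+\cS)-\cE_{b_1}.
\end{equation}

\begin{proof}[Proof of \cref{thm:main}, parts 1 and 2]
The blocks depend only on $m$, and each vertex lies in at most two of them. Hence $\cA$ has dimension $O(N)$ and $O(N)$ nonzero entries, which are positive integers of size $O(h)$. As $C_0h\ge2$, subtracting $\cE_{b_1}$ creates no new zero. So the cliques of $\cA$ are those of the blocks. This gives $\omega(\cA)=3$ for $m\ge3$ and $\omega(\cA)=4$ for $m=2$.

Put $\beta=1/(C_0h)$. For every $\alpha\in\R$,
\begin{equation}\label{eq:split}
\beta\cA=\big(\cC_N-\beta\cE_{b_1}+\alpha\cE_{a_N}\big)+\big(\cS-\alpha\cE_{a_N}\big).
\end{equation}
If $\cA$ were completely positive, both summands would be so for some $\alpha$, by \cref{lem:cut}. The first requires $\alpha>0$ by \cref{pro:chain}. The second requires $\alpha\le0$ by \cref{pro:end,pro:end2}. Hence $\cA$ is not completely positive.

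Now take $\alpha=h^{-2^N}/C_0$. The first summand is completely positive by \cref{pro:chain}. Suppose that $m\ge3$ and
\[
t_0\le t\le\gamma^{1/6}h^{2^N/6}.
\]
Then $\alpha\le\gamma t^{-6}$. By \cref{pro:end}, $\cA$ is the sum of the moment tensor of a strongly admissible functional on a clique and of tensors $\bv^{\otimes m}$ with $\bv\ge0$ supported on cliques. Assigning each term to a maximal clique gives a strongly admissible solution of \eqref{eq:relax}. Together with \cref{rem:dense}, this proves part 1. For $m=2$, \cref{pro:end2} gives an admissible solution in the same way for $t_0\le t\le\gamma^{1/36}h^{2^N/36}$.
\end{proof}

For odd $m$, the tensor \eqref{eq:tensor} has dimension $2N+3$. Its maximal cliques are $N+1$ triangles, with consecutive ones sharing a single vertex. The lower bound therefore holds even for a chordal pattern. The same tensors also restrict separating forms, however they are computed.

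\begin{corollary}
Let $\cA$ be given by \eqref{eq:tensor}. Every copositive form $Q$ of degree $m$ with integer coefficients and $\langle Q,\cA\rangle<0$ has a coefficient of size at least $h^{2^N-1}$.
\end{corollary}
\begin{proof}
By \cref{pro:chain} and \eqref{eq:split}, $\cA+h^{1-2^N}\cE_{a_N}$ is completely positive. Hence $h^{1-2^N}Q(\be_{a_N})\ge-\langle Q,\cA\rangle\ge1$.
\end{proof}

\subsection{Upper bounds}
We finally show that the growth in part 1 cannot be increased and that its clique size cannot be reduced.

\begin{proof}[Proof of \cref{thm:main}, part 3]
Put $s=s(\cA)$. If the indices of some nonzero entry lie in no clique, then \eqref{eq:relax} fails for the corresponding monomial, and $\tau(\cA)=t_0$. Assume that this does not happen.

Take a copositive form that pairs negatively with $\cA$, and add a small positive multiple of $\sum_ix_i^m$. Delete the monomials that correspond to zero entries of $\cA$. This deletion changes neither the pairing nor the restrictions to cliques. After scaling, we get a form $P$, given by $s$ coefficients, such that
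\begin{equation}\label{eq:sep}
\langle P,\cA\rangle\le-1,\qquad P\ge1\text{ on the nonnegative unit vectors of each }\R^{V_k}.
\end{equation}
By quantifier elimination, the condition for $V_k$ is expressed by a formula in the coefficients of $P|_{V_k}$ that depends only on $m$ and $|V_k|$. Each vertex of a clique has a nonzero diagonal entry, so $p\le s^\omega$. Thus \eqref{eq:sep} is described by $O(s^\omega)$ integer polynomials in $s$ variables, of degree $O(1)$ and with coefficients of $O(\log H)$ bits.

By \cref{thm:ball}, it has a solution with coefficients of magnitude at most $H^{2^{O(s)}}$. By \cref{thm:putinar}, there is a level $t\le H^{2^{O(s)}}$ at which $L_k(P|_{V_k})\ge0$ for all $k$ and all admissible $L_k$. Since $\langle P,\cA\rangle<0$, the system \eqref{eq:relax} is infeasible at that level.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}, part 4]
Suppose that \eqref{eq:relax} is feasible at level $t_0$. It suffices to show that each $L_k$ is nonnegative on the copositive forms of degree $m$ in its variables, because then $\cA$ is completely positive. This is clear when $|V_k|=1$.

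Let $P(x,y)$ be copositive. Since $P(1,y)\ge0$ on $[0,\infty)$, we can write $P(1,y)=\sigma_0+y\sigma_1$ with sums of squares $\sigma_0,\sigma_1$, both terms having degree at most $m$ \cite{PR}. After homogenizing the $\sigma_i$, we get $P=x\sigma_0+y\sigma_1$ for odd $m$, and $P=\sigma_0+xy\sigma_1$ for even $m$. The odd case is finished. In the even case, multiply the identity
\begin{align*}
2xy={}&(x+y-1)^2+x\big((1-x)^2+y^2\big)+y\big((1-y)^2+x^2\big)\\
&-(x+y-1)(x^2+y^2-1)
\end{align*}
by $\sigma_1$. All terms have degree at most $m+1\le2t_0$, so $L_k(xy\sigma_1)\ge0$.
\end{proof}

\section{Conclusions}\label{sec:con}
We have determined the worst level at which the ideal-sparse moment hierarchy refutes complete positivity, up to the constant in the top exponent, for every fixed order $m\ge3$ and every fixed bound on the clique size. The first level suffices for cliques of size at most two. From size three on, the worst level for integer tensors is $H^{2^{\Theta(s)}}$. The lower bound is unaffected by enlarging the cliques or by adding products of the nonnegativity constraints. It concerns the worst case, and is consistent with the low levels observed on the examples in \cite{HB}.

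Some questions remain for matrices. Our results do not settle clique size three. At clique size four, the lower bound depends on the absence of products: doubly nonnegative matrices of size at most four are completely positive \cite{BSM}, so the constraints $L_k(x_ix_j)\ge0$ make the first level exact. We do not know whether the hierarchy with products can need a doubly exponential level for matrices with cliques of size five.

\end{document}
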